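# Near-Optimal Outer Approximation Under a Monotonic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs with one additional constraint $\varphi(g(x))\le 1$, where $g$ has $m$ convex components and $\varphi$ is increasing and lower semi-continuous. Tuy and Luc proved subsequential convergence of a polyblock method for this problem. We give a modified method and bound the number of convex programs it solves to reach at least the optimal value with constraint violation at most $\delta$. For every $\varphi$, this number is within a factor $O(m^2\log(1/\delta))$ of the best worst-case count attainable for that $\varphi$, at tolerance $\delta/4$, by any randomized method based on convex subproblems. Its expectation is also bounded, up to a factor $O(m\log^2(1/\delta))$, by the local minimax complexities of the given problem, summed over scales. For fixed $m$, its average over affine perturbations of a Lipschitz description of the constraint is $O(\log(1/\delta))$, and this order is best possible. Only convex programs are counted. The remaining work is polynomial in $1/\delta$ for fixed $m$.

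**Key words:** Monotonic constraint; Polyblock outer approximation; Cutting planes; Oracle complexity; Macbeath regions

## 1. Introduction

Many nonconvex problems become convex once a few quantities are fixed. A natural measure of their difficulty is the number of convex programs that must be solved. We study this number for the problem

$$\max\{\langle c,x\rangle \mid x\in D,\ \varphi(g(x))\le 1\}. \tag{Q}$$

Here $D\subset R^n$ is nonempty, compact and convex, $g:D\to R^m_+$ has continuous convex components, and $\varphi:R^m_+\to R$ is increasing and lower semi-continuous.

Tuy and Luc [16] proposed a polyblock algorithm for (Q). Their Theorem 1 states that, if the algorithm is infinite, a subsequence of its iterates converges to an optimal solution. It gives no rate. The general theory of monotonic optimization followed in [14], and finite termination under a relaxed notion of optimality in [15]. Recently Rashwan [12] proved that polyblock iterates approach the solution set, and obtained an explicit iteration bound for a relaxed variant. The grid technique behind the approximation scheme of Mittal and Schulz [10], applied to (Q), takes $O(\delta^{-(m-1)})$ convex programs for tolerance $\delta$ and fixed $m$.

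Among cutting plane methods, the closest work is that of Basu and Oertel [1]. They bound the cost of convex minimization over a closed set by its Helly number, and give nearly matching lower bounds for continuous, integer and mixed-integer domains. The level sets arising in (Q) can have infinite Helly number. Bounds on the number of cuts for d.c. programs with a smooth convex part are given in [11].

We add cutting planes and two vertex selection rules to the polyblock approach. After scaling $g(D)$ into the unit cube, the number $N$ of convex programs solved by the resulting algorithm has the following properties.

1. For **every constraint**, $N$ is at most $O(m^2\log(1/\delta))$ times the worst-case count of the best method for that constraint at tolerance $\delta/4$. The competing method may be randomized and may pose arbitrary convex subproblems in the values of $g$ and the objective.
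2. For **every problem**, the expectation of $N$ is at most $O(m\log^2(1/\delta))$ times a sum, over dyadic tolerances $\varepsilon\ge\delta/16$, of the best counts for problems within $O(\varepsilon)$ of the given one. For fixed $m\ge2$ it is also $O(\delta^{-(m-1)/2}\log(1/\delta))$.
3. Write the constraint by means of a locally Lipschitz increasing function, which is always possible, and perturb that function by an increasing affine one. For fixed $m$, the average of $N$ over a compact set of perturbations of positive volume is $O(\log(1/\delta))$. For **almost every perturbation**, $N=O(\log(1/\delta)(\log\log(1/\delta))^2)$.

No differentiability, growth condition or constraint qualification is assumed. Section 6 gives an example in which, for all small perturbations, every method needs order $\log(1/\delta)$ convex programs, while the algorithm of [16] needs at least order $\delta^{-1/2}$. To our knowledge, bounds of these three kinds have not been proved for (Q).

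Several tools are borrowed. The cuts are generalized Benders cuts [6]. The choice of a deep point follows [1], and comparing a greedy rule with an adversary lower bound is familiar from exact learning [7]. The analysis of random selection through Turán's theorem follows [3]. Local minimax complexity is in the spirit of [2], and averaging over perturbations is smoothed analysis [13]. We also use Dudley's packing argument [4], Macbeath regions [5], and a change of variables modelled on Minty's [9].

Section 2 sets up the cuts and the computational model. Section 3 proves a lower bound principle and an averaging inequality. Section 4 contains the algorithm and the main theorems. Sections 5 and 6 discuss their scope and give examples.

## 2. Preliminary Transformations

By rescaling the coordinates of $R^m$, we assume that (Q) is *normalized*, that is, $g(D)\subset[0,1]^m$. Let $e=(1,\dots,1)$, let $y^+$ be the componentwise positive part of $y$, and put

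$$G=\{y\in R^m_+\mid\varphi(y)\le1\},\qquad G^t=\{z\in R^m\mid z\le y+te\ \text{ for some } y\in G\}.$$

The set $G$ is closed and *normal*: $0\le y'\le y\in G$ implies $y'\in G$. Every closed normal set arises in this way, by taking $\varphi=0$ on it and $\varphi=2$ elsewhere.

Let $v$ be the optimal value, with $v=-\infty$ if (Q) is infeasible. A *$\delta$-solution* is a point $x\in D$ such that

$$g(x)\in G^\delta,\qquad \langle c,x\rangle\ge v .$$

To *solve (Q) with tolerance $\delta$* is to produce a $\delta$-solution or to declare, correctly, that (Q) is infeasible.

**LEMMA 1.** *If $x^k$ is a $\delta_k$-solution and $\delta_k\to0$, then every accumulation point of $\{x^k\}$ is optimal.*

*Proof.* We have $(g(x^k)-\delta_ke)^+\in G$ and $\langle c,x^k\rangle\ge v$. Both relations pass to the limit. □

Let $\gamma^*=\max_D\langle c,x\rangle$ and $P=R^m_+\times(-\infty,0]$. Define

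$$K=\{(g(x),\langle c,x\rangle)\mid x\in D\}+P,\qquad C_\gamma=\{y\mid (y,\gamma)\in K\},\qquad C_{-\infty}=g(D)+R^m_+ .$$

These sets are closed and convex, and $C_\gamma$ shrinks as $\gamma$ grows. We have $K=E+P$ for a compact convex set $E\subset[0,1]^m\times R$. Conversely, for any nonempty compact convex $E\subset R^m_+\times R$, the set $E+P$ comes from a problem: take $D=E$, $g(y,\gamma)=y$ and objective $\gamma$. We therefore identify a problem with the pair $(G,K)$.

The algorithm uses two convex programs:

$$\theta(y)=\max\{\langle c,x\rangle\mid x\in D,\ g(x)\le y\}, \tag{1}$$

$$u_\gamma(y)=\min\{t\mid x\in D,\ \langle c,x\rangle\ge\gamma,\ g(x)\le y+te\}. \tag{2}$$

We set $\theta(y)=-\infty$ when (1) is infeasible. Let $\Sigma=\{q\in R^m_+\mid\langle q,e\rangle=1\}$.

**PROPOSITION 1.** *Let $y\ge0$, $\theta(y)\le\gamma<\gamma^*$ and $u=u_\gamma(y)$. Then $0\le u\le1$, and there is $q\in\Sigma$ with*

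$$\langle q,z-y\rangle\ge u\qquad\forall z\in C_\gamma. \tag{3}$$

*The* cut *$\ell(y')=u-\langle q,y'-y\rangle$ satisfies $\ell\le u_{\gamma'}$ for all $\gamma'\in[\gamma,\gamma^*]$.*

*Proof.* If $u<0$, some $x\in D$ has $\langle c,x\rangle\ge\gamma$ and $g(x)<y$. Moving $x$ slightly towards a maximizer of the objective over $D$ gives $\theta(y)>\gamma$, a contradiction. Since $g\le e$, we have $u\le1$.

The minimax theorem, applied to $\langle q,g(x)-y\rangle$ on $\{x\in D\mid\langle c,x\rangle\ge\gamma\}\times\Sigma$, gives (3). The last assertion is (3) with $z=y'+u_{\gamma'}(y')e$. □

Since $\gamma<\gamma^*$, program (2) satisfies Slater's condition, and $q$ can be taken as the multiplier vector of its last $m$ constraints.

We now describe the competitors. A *method* knows $G$ completely, has unlimited computing power and may use randomness. It learns about $K$ only through *subproblems*. In a subproblem it chooses any convex function $f:R^{m+1}\to R\cup\{+\infty\}$ and receives:

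- the value $\inf_Kf$;
- a minimizer, if there is one;
- a closed halfspace $H\supset K$ with $\inf_Hf=\inf_Kf$, if there is one.

The halfspace represents the Lagrange multipliers. Programs (1) and (2) are subproblems of this kind. A correct output at tolerance $\varepsilon$ is a true declaration of infeasibility, or a pair $(y,\gamma)\in K$ with $y\in G^\varepsilon$ and $\gamma\ge v$. From such a pair, (1) recovers an $\varepsilon$-solution.

The *complexity* of a class of problems at tolerance $\varepsilon$ is the least integer $T\ge1$ for which some method, using at most $T$ subproblems, is correct with probability at least $2/3$ on each problem of the class, whichever admissible replies it receives.

Call $(G',K')$ a *$t$-neighbour* of (Q) if its map $g'$ takes values in $[0,1+t]^m$ and

$$G\subset (G')^t,\qquad G'\subset G^t,\qquad K+(te,0)\subset K',\qquad K'+(te,0)\subset K .$$

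Our two benchmarks are the following.

- $T_G(\varepsilon)$ is the complexity at tolerance $\varepsilon$ of the normalized problems with the given set $G$.
- $T_Q(\varepsilon)$ is the complexity at tolerance $\varepsilon$ of the $48\varepsilon$-neighbours of (Q).

## 3. Basic Properties

The first property says that one convex subproblem can examine only a few points of a suitably nonconvex configuration.

**PROPOSITION 2.** *Let $(G,K_0)$ be a problem with $K_0=E+P$, let $\gamma\in R$, and suppose that $C=\{y\mid(y,\gamma)\in K_0\}$ is disjoint from $G^\varepsilon$. Let $z^1,\dots,z^\nu\in G$ be such that the convex hull of any $k$ of them meets $C$. Put*

$$K_i=\operatorname{conv}(E\cup\{(z^i,\gamma)\})+P .$$

*A method that is correct at tolerance $\varepsilon$ with probability at least $2/3$ on each of $(G,K_0),\dots,(G,K_\nu)$ uses at least $\nu/(6k)$ subproblems in expectation on $(G,K_0)$.*

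*Proof.* Write $s^i=(z^i,\gamma)$. We first show that a convex set $F$ disjoint from $K_0$ meets fewer than $k$ of the sets $K_i$. Otherwise, for $k$ indices $i$, it contains points

$$(1-t_i)b^i+t_is^i+p^i,\qquad b^i\in E,\quad p^i\in P,\quad 0<t_i\le1 .$$

Choose convex weights $\mu_i$ with $\sum\mu_is^i\in K_0$, and average these points with weights proportional to $\mu_i/t_i$. The result lies in $F$. It is also a convex combination of the $b^i$ and $\sum\mu_is^i$, plus an element of $P$. So it lies in $K_0$, a contradiction.

Fix admissible replies for $K_0$. For a subproblem $f$ with value $f_0$ on $K_0$, let $F=\{f<f_0\}$ if the infimum is attained, and $F=\{f\le f_0\}$ otherwise. Say that the subproblem *exposes* $i$ if $K_i$ meets $F$ or the complement of the returned halfspace. Both sets are convex and disjoint from $K_0$, so fewer than $2k$ indices are exposed. If $i$ is not exposed, the same reply is admissible for $K_i$.

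Run the method on $K_0$ and $K_i$ with the same random choices, giving the same replies until $i$ is exposed. No output is correct for both problems. Indeed, $(G,K_i)$ is feasible with value at least $\gamma$, while every $(y,\gamma')\in K_0$ with $y\in G^\varepsilon$ has $\gamma'<\gamma$. Hence the run on $K_0$ exposes $i$ with probability at least $1/3$. Summing over $i$ proves the claim. □

We turn to the averaging inequality. For a convex set $C\subset R^m_+$ and $w\in C$, put

$$M(w)=\{h\mid w+h\in C,\ w-h\in C\},\qquad V(w)=(\operatorname{vol}M(w))^{1/m}.$$

The set $M(w)$ is bounded, convex and symmetric, and $w+M(w)$ is the Macbeath region at $w$. For $w,w'\in C$ and $0\le t\le1$,

$$M((1-t)w+tw')\supset(1-t)M(w)+tM(w')\supset(1-t)M(w). \tag{4}$$

By the Brunn–Minkowski inequality [8], $V$ is concave on $C$. For $C=C_\gamma$ we write $M_\gamma$ and $V_\gamma$.

**LEMMA 2.** *Let $w,w'\in C$, $V(w)>0$ and $V((w+w')/2)\le\kappa V(w)$. Then $w'-w\in\tau M(w)$ for every $\tau>(4\kappa)^m$.*

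*Proof.* Put $h=w'-w$ and $M=M(w)$. The set $M((w+w')/2)$ contains $M/2$ and $\pm h/2$. By convexity it contains the sets

$$\tfrac14M+\Big(\frac{i}{2\tau}-\frac14\Big)h,\qquad i=0,\dots,\lfloor\tau\rfloor .$$

If $h\notin\tau M$, these are pairwise disjoint. Their total volume is then at least $\tau4^{-m}\operatorname{vol}M>\kappa^m\operatorname{vol}M$, contrary to the hypothesis. □

Fix $0<r\le1$. For $w\in(r/9)Z^m\cap[0,6]^m$ and $j\in Z$, let $\Gamma(w,j)$ be the set of $\gamma\in[-\infty,\gamma^*]$ such that

$$w-\tfrac r2e\in C_\gamma,\qquad 2^j\le V_\gamma(w)<2^{j+1}.$$

Call $(w,j)$ a *cell* if $\Gamma(w,j)\neq\emptyset$, and give it the *weight* $(r/2^j)^m$. For $\gamma\in\Gamma(w,j)$ we have $[-r/2,r/2]^m\subset M_\gamma(w)\subset[-6,6]^m$. Thus $r/2<2^j\le12$, and there are finitely many cells.

**LEMMA 3.** *Each cell $(w,j)$ has an affine function $a=a_{w,j}$ such that $a(w)=1$ and*

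$$0\le V_\gamma(y)\le2^{j+1}a(y)\qquad\forall\gamma\in\Gamma(w,j),\ \forall y\in C_\gamma. \tag{5}$$

*All $m+1$ coefficients of the affine function $r(j+a)$ lie in $[-16,16]$.*

*Proof.* The nested union $\hat C=\bigcup_{\gamma\in\Gamma(w,j)}C_\gamma$ is convex, and its function $\hat V$ satisfies $0<\hat V(w)\le2^{j+1}$. Since $w$ is interior to $\hat C$, a supergradient of $\hat V$ at $w$ gives $a(y)=1+\langle\xi,y-w\rangle$ with $\hat V\le\hat V(w)a$ on $\hat C$. This proves (5).

As $a\ge0$ on $w+[-r/2,r/2]^m$, we have $r\|\xi\|_1\le2$. The constant term of $r(j+a)$ has absolute value at most $r|j+1|+12\le16$. □

Let $\rho:R^m_+\to R$ be increasing and locally Lipschitz. We identify $\lambda=(p,s)$ with the affine function $\langle p,\cdot\rangle+s$ and write $\rho_\lambda=\rho+\lambda$. Fix a compact set $\Omega\subset R^m_+\times R$ and a number $A>0$.

A cell $(w,j)$ is *active* for $\lambda\in\Omega$ if there are *witnesses* $\gamma\in\Gamma(w,j)$ and $z\in w+\frac18M_\gamma(w)$ with

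$$\rho_\lambda(z)<Ar,\qquad \rho_\lambda>-Ar\ \text{ on } C_\gamma. \tag{6}$$

Since $\rho_\lambda$ is increasing, the second condition need only be checked on the compact set $C_\gamma\cap[0,1]^m$. Each cell is therefore active on a relatively open subset of $\Omega$. Let $W_r(\lambda)$ be the total weight of the active cells.

**PROPOSITION 3.** *There is a constant $c(m,A)$ such that, for all $0<r\le 1$,*

$$\int_\Omega W_r(\lambda)\,d\lambda\le c(m,A)\operatorname{vol}\big(\Omega+[-16,16]^{m+1}\big).$$

*Proof.* In the term belonging to the cell $(w,j)$, make the translation $\omega=\lambda+r(j+a_{w,j})$. By Lemma 3, $\omega\in\Omega+[-16,16]^{m+1}$. It suffices to show that, for each fixed $\omega$, the cells $(w,j)$ that are active for $\omega-r(j+a_{w,j})\in\Omega$ have total weight at most $c(m,A)$.

Choose witnesses for all these cells. Let $(w,j)$ be one whose witness $\gamma$ is smallest, with affine function $a$ and parameter $\lambda$. Let $(w',j')$ be any of them, with data $\gamma',z',a',\lambda'$. Then $z'\in C_{\gamma'}\subset C_\gamma$, so (6) gives $\lambda(z')-\lambda'(z')>-2Ar$. This means

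$$j'+a'(z')-j-a(z')>-2A .$$

Both points $w'\pm8(z'-w')$ lie in $C_{\gamma'}$, where $a$ and $a'$ are nonnegative. Hence $a'(z')\le9/8$ and $a(z')\ge7t/8$, where $t=a(w')$. Moreover, by (5),

$$2^{j'}\le V_{\gamma'}(w')\le V_\gamma(w')\le2^{j+1}t .$$

Therefore $t>0$ and

$$\tfrac78t-2A-\tfrac98<j'-j\le1+\log_2t .$$

It follows that $t$ and $|j'-j|$ are bounded in terms of $A$ alone.

By (5) again, $V_\gamma((w+w')/2)\le(1+t)V_\gamma(w)$. Lemma 2 gives $w'\in w+\tau M_\gamma(w)$ with $\tau=\tau(m,A)$. The cubes of side $r/9$ centred at the possible points $w'$ have disjoint interiors and lie in $w+(\tau+1)M_\gamma(w)$. So there are at most $(18(\tau+1)2^j/r)^m$ such points. Each carries a bounded number of indices $j'$, and each of these cells has weight at most a constant times $(r/2^j)^m$. The total weight is bounded as required. □

## 4. Solution Method

Let $\delta=2^{-J}$ with $J\ge1$ an integer, and put $Y=\delta e+(G\cap(\delta/4)Z^m)$. Rounding down shows that

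$$\text{for each } w\in G \text{ there is } y\in Y \text{ with }\quad w+\tfrac34\delta e<y\le w+\delta e. \tag{7}$$

For $\Delta\in\{1/2,1/4,\dots,\delta/2\}$ let $Y_\Delta=\{y\in Y\mid y\le(1+2\Delta)e\}$. Each $Y_\Delta$ has at most $(9/\delta)^m$ points, and it is the vertex set of a polyblock covering $G\cap[0,1]^m$.

The algorithm keeps a current best value $\gamma$, a point $\bar x$ attaining it, and a list of cuts. The vertices still of interest at accuracy $\Delta$ form the set

$$S_\Delta=\{y\in Y_\Delta\mid \ell(y)<-\Delta\text{ for every stored cut }\ell\}.$$

To *test* a vertex $y$, solve (1). If $\theta(y)>\gamma$, set $\gamma=\theta(y)$ and let $\bar x$ be the maximizer. If now $\gamma=\gamma^*$, terminate and return $\bar x$. Otherwise solve (2) and store the cut of Proposition 1.

**ALGORITHM**

*Initialization.* Compute $\gamma^*$. If $e\in G$, return a maximizer of $\langle c,x\rangle$ over $D$. Otherwise set $\gamma=-\infty$ and $\Delta=1/2$, with no cuts stored.

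*Step 1.* Let $U=S_{\delta/2}$. If $U=\emptyset$, terminate: return $\bar x$ if $\gamma>-\infty$, and declare infeasibility otherwise. If $U\ne\emptyset$, halve $\Delta$ as long as $S_\Delta=\emptyset$.

*Step 2.* Test a vertex drawn uniformly at random from $S_\Delta$.

*Step 3.* Test a vertex $y\in Y_{\delta/2}$ that maximizes the depth

$$d(y)=\min_{q\in\Sigma}\big|\{y'\in U\mid\langle q,y'-y\rangle\le\delta/2\}\big| ,$$

and return to Step 1.

The iterations performed with a given value of $\Delta$ form *stage* $\Delta$. Note that $\Delta\ge\delta/2$ throughout. The solver may return any optimal solutions and multipliers, provided its choices do not depend on future random draws.

**PROPOSITION 4.** *The Algorithm is finite and solves (Q) with tolerance $\delta$. Throughout stage $\Delta$,*

$$(C_\gamma+2\Delta e)\cap G=\emptyset. \tag{8}$$

*Proof.* Step 2 removes the tested vertex from $S_\Delta$, so the Algorithm is finite. The output of the Initialization is clearly optimal. Every $\bar x$ satisfies $g(\bar x)\in G^\delta$, so stopping at $\gamma=\gamma^*$ is correct.

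If $U=\emptyset$, then $u_\gamma\ge-\delta/2$ on $Y_{\delta/2}$. A feasible $x$ with $\langle c,x\rangle\ge\gamma$ would give, by (7) with $w=g(x)$, a vertex $y\in Y_{\delta/2}$ with $u_\gamma(y)<-3\delta/4$. So no such $x$ exists, and the output in Step 1 is correct.

If (8) fails, then by normality $w=g(x)+2\Delta e\in G$ for some $x\in D$ with $\langle c,x\rangle\ge\gamma$. For $\Delta=1/2$ this contradicts $e\notin G$. For $\Delta<1/2$, the vertex $y$ given by (7) lies in $Y_{2\Delta}$, because $\delta\le2\Delta$, and it satisfies $u_\gamma(y)<-2\Delta$. This is impossible, since $S_{2\Delta}$ is already empty. □

The next two propositions show that slow progress in Step 3 or Step 2 forces a lower bound on every method.

**PROPOSITION 5.** *The maximal depth $d$ in Step 3 satisfies $|U|\le6(m+2)\,d\,T_G(\delta/4)$.*

*Proof.* Points of $U$ have depth at least $1$, so $k=(m+1)d+1\le(m+2)d$. We may assume $|U|\ge k$. For $y\in Y_{\delta/2}$ let $q^y$ attain the minimum defining $d(y)$, and put

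$$B=\{z\in[0,1]^m\mid\langle q^y,z-y\rangle\ge-\delta/2\quad\forall y\in Y_{\delta/2}\}.$$

If $z\in[0,1]^m\cap G^{\delta/4}$, then (7) with $w=(z-\frac\delta4e)^+$ gives $y\in Y_{\delta/2}$ with $y>z+\frac\delta2e$. Hence $B\cap G^{\delta/4}=\emptyset$.

Take any $k$ points of $U-\delta e\subset G\cap[0,1]^m$. By the centerpoint theorem [8], their convex hull contains a point $z$ such that every closed halfspace containing $z$ contains at least $k/(m+1)>d$ of them. Each halfspace $\{z'\mid\langle q^y,z'-y\rangle\le-\delta/2\}$ contains only $d(y)\le d$ points of $U-\delta e$. Therefore $z\in B$.

Apply Proposition 2 with $E=B\times\{0\}$, $\gamma=0$ and the points of $U-\delta e$. All the problems involved are normalized and have the same set $G$. So $T_G(\delta/4)\ge|U|/(6k)$. □

The *scale* of a cut with value $u$, made in stage $\Delta$, is the least power of two $r\ge\max(u,\Delta)$. Thus

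$$\delta/2\le\Delta\le r\le1,\qquad u\le r,\qquad u+\Delta>r/2. \tag{9}$$

Consider a moment just before Step 2, and let $S^0=\{y\in S_\Delta\mid\theta(y)\le\gamma\}$. A test of $y\in S^0$ would leave $\gamma$ unchanged and produce a cut $\ell_y$. Call a subset of $S^0$ *independent* if $\ell_y(y')<-\Delta$ for all distinct $y,y'$ in it.

**PROPOSITION 6.** *An independent set whose cuts all have scale $r$ has at most $12\,T_Q(r/8)$ elements. Any independent set has at most $c_m\Delta^{-(m-1)/2}$ elements, where $c_m$ depends only on $m$.*

*Proof.* Let the elements be $y^1,\dots,y^\nu$, with $\nu\ge2$ and cut data $u_i,q^i$. Independence means

$$\langle q^i,y^k-y^i\rangle>u_i+\Delta\qquad(i\ne k). \tag{10}$$

Suppose all the cuts have scale $r$. If $\gamma=-\infty$, replace it by $\min_D\langle c,x\rangle$, which does not change $C_\gamma$. Put

$$z^i=y^i+4re,\qquad G'=G\cup\bigcup_i[0,z^i].$$

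Write $K=E+P$ with $E\subset[0,1]^m\times R$ compact and convex. Let $E'$ be the convex hull of $E+(5re,0)$ and the points $((z^i+z^k)/2,\gamma)$, $i\ne k$. Put $K_0=E'+P$ and $C'=\{y\mid(y,\gamma)\in K_0\}$. Every point of $C'$ dominates a convex combination of the midpoints $(z^i+z^k)/2$ and points of $C_\gamma+5re$.

We claim that $C'$ misses $(G')^{r/8}$. First, $u_i\le r$ gives $z^i\in C_\gamma+3re$. So $C'\subset C_\gamma+3re$, which misses $G^{r/8}$ by (8). Second, (3), (9) and (10) give

$$\langle q^i,z-z^i\rangle\ge r/4\qquad\forall z\in C',\ \forall i .$$

Hence no $z\in C'$ satisfies $z\le z^i+\frac r8e$. This proves the claim.

Proposition 2 now applies to $(G',K_0)$ with $k=2$ and $\varepsilon=r/8$. For the resulting problems,

$$K+(5re,0)\subset K_0\subset K_i\subset K,\qquad G\subset G'\subset G^{6r},\qquad z^i\le(1+6r)e .$$

They are therefore $6r$-neighbours of (Q). Since $6r=48\varepsilon$, we obtain $\nu\le12\,T_Q(r/8)$.

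For the second assertion, (10) gives $\langle q^k-q^i,y^i-y^k\rangle>2\Delta$. Let $\pi$ be the orthogonal projection onto $e^\perp$. Since $q^k-q^i\in e^\perp$,

$$\|\pi(y^i-q^i)-\pi(y^k-q^k)\|^2\ge4\langle y^i-y^k,q^k-q^i\rangle>8\Delta .$$

The points $\pi(y^i-q^i)$ lie in an $(m-1)$-dimensional ball of radius $2\sqrt m+1$. A volume comparison finishes the proof. □

**THEOREM 1.** *For every normalized problem (Q) and every $\delta=2^{-J}$, $J\ge1$, the Algorithm solves (Q) with tolerance $\delta$. The number $N$ of convex programs it solves satisfies the following bounds, where $c_0$ is an absolute constant and $c'_m$ depends only on $m$.*

*(i) For all outcomes of the random draws,*
$$N\le c_0\,m^2J\;T_G(\delta/4).$$

*(ii) In expectation,*
$$\mathbb E N\le c_0\,mJ^2\sum_{k=3}^{J+4}T_Q(2^{-k}).$$

*(iii) If $m\ge2$, then $\mathbb E N\le c'_m\,J\,\delta^{-(m-1)/2}$.*

*Proof.* Correctness is Proposition 4. The Initialization uses one convex program and each iteration at most four.

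The cut made at $y$ in Step 3 satisfies $\ell(y')\ge-\delta/2$ for at least $d(y)$ points $y'\in U$. By Proposition 5, each completed iteration multiplies $|U|$ by at most $1-1/(6(m+2)T_G(\delta/4))$. Initially $|U|\le(9/\delta)^m$, and (i) follows.

Now fix a stage $\Delta$, and let $\alpha\ge1$ be a deterministic upper bound on the size of all independent sets during it. Write $S=S_\Delta$ and $S^+=S\setminus S^0$. Both sets can only shrink during the stage. Put $h(k)=\sum_{i=1}^k1/i$ and

$$\Phi=8\alpha\,h(|S|)+4\,h(|S^+|),$$

with $\Phi=0$ once the stage or the Algorithm ends. Note that $h(k)-h(k-l)\ge l/k$. We show that Step 2 lowers $\Phi$ by at least $1$ in conditional expectation.

Suppose first that $\nu=|S^0|\ge|S|/2$. Join distinct $y,y'\in S^0$ by an edge if the cut of one removes the other from $S$. By Turán's theorem, a graph on $\nu$ vertices with independence number at most $\alpha$ has at least $(\nu^2/\alpha-\nu)/2$ edges. Each vertex also removes itself. The expected number of vertices removed is therefore at least

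$$\frac{\nu^2}{2\alpha|S|}\ge\frac{|S|}{8\alpha},$$

and the first term of $\Phi$ falls by at least $1$ in expectation.

Suppose instead that $|S^+|>|S|/2$. With probability at least $1/2$ the tested vertex $y$ lies in $S^+$, and it is then uniform on $S^+$. Every $y'$ with $\theta(y')\le\theta(y)$ leaves $S^+$, and on average these make up at least half of $S^+$. So the second term of $\Phi$ falls by at least $1$ in expectation.

Step 3 does not increase $\Phi$. Hence the expected number of iterations in the stage is at most

$$(8\alpha+4)\big(1+m\ln(9/\delta)\big).$$

Splitting an independent set according to scale, Proposition 6 allows $\alpha=12\sum_{k=3}^{J+4}T_Q(2^{-k})$. There are at most $J+1$ stages, which gives (ii). Taking instead $\alpha=c_m\Delta^{-(m-1)/2}$ and summing a geometric series gives (iii). □

We now perturb the constraint. Every closed normal set has the form $G=\{y\in R^m_+\mid\rho(y)\le0\}$ with $\rho$ increasing and locally Lipschitz. If $\varphi$ is locally Lipschitz, take $\rho=\varphi-1$. In general take $\rho(y)=\inf\{t\in R\mid y\in G^t\}$, which is $1$-Lipschitz for the maximum norm, or a constant if $G$ is empty or all of $R^m_+$. For $\lambda=(p,s)\in R^m_+\times R$, consider

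$$\max\{\langle c,x\rangle\mid x\in D,\ \rho(g(x))+\langle p,g(x)\rangle+s\le0\}. \tag{$\mathrm Q_\lambda$}$$

This is a problem of type (Q), with the set $G_\lambda=\{y\in R^m_+\mid\rho_\lambda(y)\le0\}$.

**THEOREM 2.** *Let $g(D)\subset[0,1]^m$, let $\rho$ be increasing and locally Lipschitz, and let $\Omega\subset R^m_+\times R$ be compact. There are measurable functions $N_J$ on $\Omega$ such that every run of the Algorithm on $(\mathrm Q_\lambda)$ with $\delta=2^{-J}$ solves at most $N_J(\lambda)$ convex programs, and*

$$\int_\Omega N_J(\lambda)\,d\lambda\le c(m,\rho,\Omega)\,J .$$

*The constant does not depend on $n$, $D$, $g$ or the objective. For almost every $\lambda\in\Omega$,*

$$N_J(\lambda)=O(J\log^2J)\qquad(J\to\infty).$$

*Proof.* We prove the bound for a run with any closed normal set $G$ satisfying

$$G_\lambda^-:=\{y\ge0\mid y+\delta e\in G_\lambda\}\subset G\subset G_\lambda . \tag{11}$$

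Let $L\ge1$ be a common Lipschitz constant, for the maximum norm, of the functions $\rho_\lambda$, $\lambda\in\Omega$, on $[0,6]^m$. Define $W_r$ with $A=5L$.

Fix $r$. Divide the cuts of scale $r$ made in Step 2 into two groups: those made in stage $\Delta=r$, and the others, which have $u>r/2$. List one group in order of time, with vertices $y^i$, cut data $u_i,q^i$, levels $\gamma_i$ and stages $\Delta_i$. For $i<k$, the vertex $y^k$ survived the $i$th cut, so in either group

$$\langle q^i,y^k-y^i\rangle>u_i+\Delta_k>r/2. \tag{12}$$

Put $z^i=y^i+2re$, $M_i=M_{\gamma_i}(z^i)$ and $V_i=V_{\gamma_i}(z^i)$. Since $u_i\le r$, we have $[-r,r]^m\subset M_i$.

*The sets $z^i+M_i/9$ are pairwise disjoint.* Let $i<k$ and $b=\langle q^i,z^k-z^i\rangle$. By (3), $\langle q^i,z-z^i\rangle\ge-2r$ on $C_{\gamma_i}\supset C_{\gamma_k}$. So $|\langle q^i,\cdot\rangle|$ is at most $2r$ on $M_i$ and at most $b+2r$ on $M_k$. A common point would give $b\le(b+4r)/9$, that is, $b\le r/2$. This contradicts (12).

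*The pair $\gamma_i,z^i$ satisfies (6).* Since $y^i-\delta e\in G_\lambda$, we have $\rho_\lambda(z^i)\le L(\delta+2r)<Ar$. If $x\in D$ and $\langle c,x\rangle\ge\gamma_i$, then (8) and (11) give $g(x)+(2\Delta_i+\delta)e\notin G_\lambda$. Hence $\rho_\lambda(g(x))>-4Lr$, and by monotonicity $\rho_\lambda>-Ar$ on $C_{\gamma_i}$.

*Each set $z^i+M_i/9$ carries active cells of total weight at least $(7/16)^m$.* This set lies in $[0,6]^m$, because $z^i\le5e$. It contains the centre of every cube of side $r/9$ that is centred on $(r/9)Z^m$ and meets $z^i+M_i/18$. So it contains at least $(V_i/2r)^m$ lattice points. For each such point $w$, (4) gives successively

$$M_{\gamma_i}(w)\supset\tfrac89M_i,\qquad z^i\in w+\tfrac18M_{\gamma_i}(w),\qquad M_i\supset\tfrac78M_{\gamma_i}(w).$$

With $j=\lfloor\log_2V_{\gamma_i}(w)\rfloor$, the pair $(w,j)$ is thus an active cell with witnesses $\gamma_i,z^i$. Its weight is at least $(7r/8V_i)^m$, which proves the assertion.

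Each group therefore has at most $3^mW_r(\lambda)$ members. Every iteration except possibly the last makes a cut in Step 2. So we may take

$$N_J(\lambda)=5+8\cdot3^m\sum_{k=0}^{J+1}W_{2^{-k}}(\lambda),$$

and Proposition 3 gives the integral bound. It also shows that

$$\sum_{k\ge0}\frac{W_{2^{-k}}(\lambda)}{(k+2)\ln^2(k+2)}$$

is integrable over $\Omega$. Wherever this sum is finite, $N_J(\lambda)=O(J\log^2J)$. □

The aim in [16] was an exactly feasible point with value at least $v-\varepsilon$. For almost every perturbation this is achieved at the same cost.

**COROLLARY 1.** *Under the assumptions of Theorem 2, for almost every $\lambda\in\Omega$, one can either certify that $(\mathrm Q_\lambda)$ is infeasible, or find a feasible point and certify that it is $\varepsilon$-optimal, with $O(\log(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ convex programs as $\varepsilon\to0$. The implied constant depends on the problem and on $\lambda$.*

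*Proof.* For $J=1,2,4,8,\dots$, run the Algorithm with $G_\lambda$ and with $G^-_\lambda$. Let $x^+$ and $x^-$ be the points returned, if any. Then $x^-$ is feasible for $(\mathrm Q_\lambda)$, and $\langle c,x^+\rangle$ is an upper bound on its value $v(p,s)$. Stop when the first run declares infeasibility or when $\langle c,x^+-x^-\rangle\le\varepsilon$.

We have $\rho_\lambda(g(x^+))\le L\delta$. If $(\mathrm Q_\lambda)$ is infeasible, compactness makes this impossible for small $\delta$, so infeasibility is declared.

For fixed $p$, the function $v(p,\cdot)$ is nonincreasing and finite exactly on a closed halfline. It is differentiable at almost every interior point $s$ of that halfline. At such a point and for small $\delta$, both runs return points, and

$$v(p,s+L\delta)\le\langle c,x^-\rangle\le\langle c,x^+\rangle\le v(p,s-L\delta).$$

The gap is thus $O(\delta)$. Since $v$ is upper semi-continuous, hence Borel, Fubini's theorem shows that for almost every $\lambda$ the procedure stops with $J=O(\log(1/\varepsilon))$. Both runs satisfy (11), so summing the bounds $N_J(\lambda)$ proves the claim. □

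## 5. Discussion

(1) The theorems count convex programs, which are assumed to be solved exactly. The Algorithm also evaluates the constraint function at up to $(9/\delta)^m$ grid points and computes depths, for instance by enumerating the faces of a hyperplane arrangement in $\Sigma$. For fixed $m$ this work is polynomial in $1/\delta$ and independent of $n$. We make no optimality claim for it, and we report no computational experiments.

(2) The benchmarks concern methods that see the convex data through subproblems. They do not cover methods that inspect an explicit formula for $D$. The Algorithm needs no knowledge of the benchmarks.

(3) The two selection rules have separate roles. Step 3 gives Theorem 1(i). The randomness in Step 2 gives parts (ii) and (iii). Theorem 2 holds for any choice of vertex in Step 2, so it and Theorem 1(i) also hold for a deterministic version.

(4) Suppose that, for some $\beta>0$, there are methods solving all $48\varepsilon$-neighbours of (Q) at tolerance $\varepsilon$ with $O(\varepsilon^{-\beta})$ subproblems. Then Theorem 1(ii) gives $\mathbb EN=O(\delta^{-\beta}\log^2(1/\delta))$ on (Q). In this local sense, no method has a better exponent.

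(5) We do not know whether the factor $\log^2J$ in the almost everywhere bound can be removed.

## 6. Illustrative Examples

**EXAMPLE 1.** Let $G$ be a union of $k$ closed convex sets, as when $\varphi$ is the minimum of $k$ lower semi-continuous increasing quasiconvex functions. One subproblem for each piece solves (Q), so $T_G\le k$. By Theorem 1(i), the Algorithm solves $O(km^2\log(1/\delta))$ convex programs, although it is not given the pieces.

**EXAMPLE 2.** Let $m=2$, $\rho(y)=2y_1y_2-1$, and

$$D=\{(y,t)\mid y\in[1/4,1]^2,\ -2\le t\le-\|e-y\|^2\},\qquad g(y,t)=y,$$

with objective $t$. Then $\theta(y)=-\|(e-y)^+\|^2$ for $y\ge e/4$.

For $\lambda=0$, the point $e/\sqrt2$ is feasible with value $2\sqrt2-3$, while feasible points on the boundary of the square have value at most $-1/4$. So for every sufficiently small $\lambda\in R^2_+\times R$, an optimal $y^*$ is interior to the square. It lies on the hyperbola $\rho_\lambda=0$, which we write as

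$$y(t)=(y_1^*+t,\ f(y_1^*+t)),\qquad f'<0<f''.$$

The formula for $\theta$ gives $\theta\le v+4\delta$ on $G_\lambda^\delta$.

Put $\eta=2(e-y^*)>0$. On the square,

$$\theta(z)=v+\langle\eta,z-y^*\rangle-\|z-y^*\|^2 .$$

Optimality gives $\langle\eta,y'(0)\rangle=0$. Hence there are $c_1,c_2,t_0>0$ such that, for $|t|\le t_0$, the point $y(t)$ lies in the square and

$$\langle\eta,y(t)-y^*\rangle\ge c_1t^2,\qquad\|y(t)-y^*\|\le c_2|t| .$$

*Every method needs order $\log(1/\delta)$ subproblems.* Let $\mu=\min\{1/2,\ c_1/(8c_2^2)\}$. For $0\le t'\le\mu t$ and $t\le t_0$,

$$\theta\big((1-\mu)y(t')+\mu y(t)\big)\ge v+c_1\mu t^2-4c_2^2\mu^2t^2\ge v+\tfrac12c_1\mu t^2 .$$

Take the points $y(\mu^it_0)$, $i\ge0$, for which $\frac12c_1\mu(\mu^it_0)^2\ge5\delta$. Their number is of order $\log(1/\delta)$. The segment joining any two of them meets $C_{v+5\delta}$, and this set misses $G^\delta_\lambda$. By Proposition 2, any method valid for all normalized problems with this constraint uses at least a constant times $\log(1/\delta)$ subproblems in expectation on this very problem. Since this holds for all small $\lambda$, the order $J$ of the integral bound in Theorem 2 cannot be lowered.

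*The algorithm of [16] needs at least order $\delta^{-1/2}$ convex programs.* Suppose its upper bound has fallen to $v+4\delta$ or below. This must happen before the subproblem at its selected vertex yields a $\delta$-solution, and before it stops with $\varepsilon=\delta$. Its current vertices, together with those discarded by bounding, then all have $\theta\le v+4\delta$, and their boxes cover the arc $\{y(t)\mid|t|\le\sqrt\delta\}$.

If one box contains $y(t)$ and $y(t')$ with $t<t'$, it contains $y(t)+(t'-t,0)$. For small $\delta$, the value of $\theta$ at that point is at least $v-c_2^2\delta+\frac12\eta_1(t'-t)$. Hence $t'-t=O(\delta)$. At least a constant times $\delta^{-1/2}$ vertices are therefore needed, and each costs a convex program. By Theorem 2, the present Algorithm uses $O(\log(1/\delta)(\log\log(1/\delta))^2)$ convex programs for almost all of the same $\lambda$.

## 7. Conclusion

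Under the hypotheses of Tuy and Luc, adding cuts and changing the choice of vertices replaces subsequential convergence by explicit bounds on the number of convex programs. Up to logarithmic factors, powers of $m$ and a constant change of tolerance, these bounds are optimal in the subproblem model, both for each monotonic constraint and in the local sense of Theorem 1(ii). For fixed $m$, the average count over affine perturbations of the constraint is logarithmic in the accuracy, and this order cannot be improved.
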